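# An accelerated SQP algorithm for minimax problems: dimension-free $\tilde O(\varepsilon^{-11/6})$ complexity under Lipschitz Hessians and superlinear convergence under quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An SQP algorithm is proposed for minimizing the maximum of $m$ smooth, possibly nonconvex functions of $n$ variables, under the assumption that a level set is compact. It uses only function values and gradients, and all its accumulation points are stationary. If the gradients and Hessians are Lipschitz continuous, it brings both the gradient of the Lagrangian and the complementarity gap below $\varepsilon$ within $O(m^{1/6}\varepsilon^{-11/6}\ln(1/\varepsilon))$ evaluations as $\varepsilon\to0$. This bound does not depend on $n$, and it requires neither a constraint qualification nor knowledge of the Lipschitz constants. To our knowledge, the best previous dimension-free bound was $O(\varepsilon^{-2})$. If the functions are $C^2$ near an accumulation point at which quadratic growth holds, the whole sequence converges Q-superlinearly, eventually with two evaluations per iteration.

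*Keywords:* Minimax problems; SQP algorithm; Global convergence; Evaluation complexity; Superlinear convergence

## 1. Introduction

This paper is about the finite minimax problem

$$(P)\qquad \min_{x\in R^n}F(x),\qquad F(x)=\max_{j\in I}f_j(x),\quad I=\{1,\dots,m\},\tag{1.1}$$

in which the $f_j$ are smooth but need not be convex. Because $F$ has kinks, (P) is usually approached through the smooth program

$$(P')\qquad \min_{(x,z)}\ z\quad\text{s.t.}\quad f_j(x)\le z,\ j\in I.\tag{1.2}$$

Let $\Lambda$ be the unit simplex of $R^m$. We call $x$ an *$(\varepsilon,\mu)$-KKT point* if some $\lambda\in\Lambda$ satisfies

$$\Big\|\sum_{j\in I}\lambda_j\nabla f_j(x)\Big\|\le\varepsilon,\qquad \operatorname{gap}(x,\lambda):=\sum_{j\in I}\lambda_j\big(F(x)-f_j(x)\big)\le\mu.\tag{1.3}$$

For $\mu=\varepsilon$ we say *$\varepsilon$-KKT point*. For $\varepsilon=\mu=0$ these are the KKT conditions of (1.2), and $x$ is *stationary*. One *evaluation* means computing all $f_j$ and $\nabla f_j$ at one point.

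SQP methods for (P) have a long history. Building on Zhou and Tits [2], Hu, Chen, Chen and Li [1] obtained a method that converges globally and one-step superlinearly [1, Theorems 3.1 and 4.4]. They assume linear independence of the active constraint gradients of (1.2) and uniformly positive definite matrices. For the local rate they add second order sufficiency, strict complementarity and a Dennis–Moré condition. Their global result carries no rate.

Several of these local hypotheses can be relaxed. Strict complementarity is dropped in [3], and linear independence in [4,5]. A growth condition suffices for methods that minimize nonconvex models built from second or higher derivatives [6,7]. A recent quasi-Newton method for the regular, strongly convex case is given in [8].

Less is known about the global rate. Cartis, Gould and Toint [9] showed that $O(\varepsilon^{-2})$ evaluations bring the measure

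$$F(x)-\min_{\|d\|\le1}\max_{j}\{f_j(x)+\nabla f_j(x)^Td\}=\min_{\lambda\in\Lambda}\Big\{\Big\|\sum_j\lambda_j\nabla f_j(x)\Big\|+\operatorname{gap}(x,\lambda)\Big\}$$

below $\varepsilon$; see also [10]. Up to a factor 2, this is the $\varepsilon$-KKT condition. Second derivatives give smaller exponents [11,12], but replacing the Hessians by differences makes the count depend on $n$.

For $m=1$, the exponent 2 is optimal if only the gradient is Lipschitz [13]. If the Hessian is Lipschitz too, first order methods attain the dimension-free exponent $7/4$ [14], which is also optimal [15]. This acceleration extends to smooth manifolds [16]. We know of no dimension-free exponent below 2 for (P) without a regularity condition. Applying [14] directly to a smoothing of $F$ does not help, because the Lipschitz constants of an $\varepsilon$-accurate smoothing grow like $\varepsilon^{-1}$ and $\varepsilon^{-2}$.

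We construct a first order algorithm that has both convergence properties of [1] under weaker hypotheses, and whose global rate is better than $\varepsilon^{-2}$. Assuming a compact level set, we prove the following.

- For $C^1$ functions, every accumulation point is stationary (Theorem 3.1).
- For Lipschitz gradients and Hessians and small $\varepsilon$, an $\varepsilon$-KKT iterate appears within $O(m^{1/6}\varepsilon^{-11/6}\ln(1/\varepsilon))$ evaluations, independently of $n$ (Theorem 3.3). This is the main new result.
- At an accumulation point with $C^2$ data and quadratic growth, convergence is Q-superlinear (Theorem 4.2). Linear independence, strict complementarity and hypotheses on the generated matrices are not needed.

The global rate comes from a property of the logarithmic barrier of (1.2). In a suitable local norm its Hessian is bounded by an absolute constant. It is also affine up to a second order remainder and a small term due to the $f_j$, however degenerate the gradients are (Lemma 3.1). So the barrier behaves almost like a function with Lipschitz *third* derivatives, although the $f_j$ need not have any.

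Several tools are borrowed. Local norms come from [17], and Hinder and Ye [12] analyze a second order barrier method for nonconvex constraints. Our inner loop adapts the "convex until proven guilty" scheme of [14] and uses the energy function of [18]. The local step combines active set identification [19] with rank detection and Gauss–Newton steps, in the spirit of [5] and of deflation [20].

Section 2 states the algorithm. Section 3 treats global convergence and complexity, and Section 4 the local rate. Section 5 discusses the limits of the results.

## 2. Algorithm

Write $g_j=\nabla f_j$, $I(x)=\{j:f_j(x)=F(x)\}$ and $\mathcal L(x,\lambda)=\sum_j\lambda_jf_j(x)$. Norms are Euclidean or spectral. The symbols $\mathrm{Id}$, $\mathbf 1$ and $e_l$ denote an identity matrix, a vector of ones and a coordinate vector. The starting point is $x^0$. Two assumptions are in force throughout.

**(H1)** The functions $f_j$ are continuously differentiable.

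**(H2)** The set $\Omega=\{x:F(x)\le F(x^0)+1\}$ is compact.

Put

$$\Delta=F(x^0)+1-\min F,\qquad \Gamma=\max\{F(x)-f_j(x):x\in\Omega,\ j\in I\}.$$

At a point $x$ we use the classical subproblem

$$(QP)\qquad\min_{(d,z)}\ z+\tfrac12\|d\|^2\quad\text{s.t.}\quad f_j(x)+g_j(x)^Td-F(x)\le z,\ j\in I.\tag{2.1}$$

Let $d(x)$ be the optimal direction and $-\theta(x)$ the optimal value. By duality,

$$\theta(x)=\min_{\lambda\in\Lambda}\big\{\tfrac12\|\nabla_x\mathcal L(x,\lambda)\|^2+\operatorname{gap}(x,\lambda)\big\}.\tag{2.2}$$

A minimizing $\lambda$ is supported on the active constraints of (2.1) and satisfies $d(x)=-\nabla_x\mathcal L(x,\lambda)$.

**Lemma 2.1.**

(i) *The function $\theta$ is continuous, vanishes exactly at the stationary points, and satisfies $\theta(x)\ge\frac12\|d(x)\|^2$.*

(ii) *Let $0<\varepsilon\le1$. If $\theta(x)\le\varepsilon^2/2$, then $x$ is an $\varepsilon$-KKT point. At every $\varepsilon$-KKT point, $\theta(x)\le2\varepsilon$.*

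(iii) *For $t\in[0,1]$, $\ \max_j\{f_j(x)+tg_j(x)^Td(x)\}\le F(x)-t\theta(x)-\frac t2\|d(x)\|^2$.*

**Proof.** Parts (i) and (ii) follow from (2.2). In (iii), equality holds at $t=0$ and $t=1$, and the left side is convex in $t$. □

We next describe the procedure that accelerates the global phase. Its inputs are a point $\bar x$, tolerances $\varepsilon,\mu\in(0,1]$, and guesses $L,M>0$ for the Lipschitz constants of the gradients and Hessians. Set

$$\nu=\frac{\mu}{2m},\qquad \eta=\min\Big\{\frac12,\frac{\varepsilon}{2\sqrt{L\nu}}\Big\},\qquad \hat M=\frac{M\sqrt\nu}{L^{3/2}}.$$

Let $r,\gamma>0$ be the unique solution of

$$\gamma=2000r^2+40\hat Mr,\qquad \gamma r=\eta/4.\tag{2.3}$$

Since $2000r^3\le1/8$, we have $5r\le1/4$. Finally put

$$\delta=\gamma r^2,\quad \ell=5+4\gamma,\quad q=\sqrt{\gamma/\ell},\quad \kappa=\frac{1-q}{1+q},\quad K=\Big\lceil\frac2q\ln\frac1q\Big\rceil.$$

The procedure works with the barrier functions

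$$P(x,z)=z-\nu\sum_{j\in I}\ln\frac{z-f_j(x)}{\nu},\qquad \Phi(x)=\min_{z>F(x)}P(x,z).$$

Given a base point $x$, let $z$ attain this minimum, and put $s_j=z-f_j(x)$ and $\lambda_j=\nu/s_j$. The optimality condition for $z$ says that $\lambda\in\Lambda$. Define

$$a_j=\frac1{s_j}\begin{pmatrix}-g_j(x)\\1\end{pmatrix},\qquad W=\frac L\nu\begin{pmatrix}\mathrm{Id}&0\\0&0\end{pmatrix}+\sum_{j\in I}a_ja_j^T.$$

The matrix $W$ is positive definite. With $u\in R^{n+1}$ we associate the step $p=(p_x,p_z)=W^{-1/2}u$ and the point $(x',z')=(x,z)+p$. Then

$$\frac L\nu\|p_x\|^2+\sum_j(a_j^Tp)^2=\|u\|^2.\tag{2.4}$$

In these coordinates let

$$\varphi(u)=\frac{P(x',z')-P(x,z)}\nu,\qquad \psi(u)=\varphi(u)+\gamma\|u\|^2,\qquad T(u)=u-\frac{\nabla\psi(u)}{\max\{\ell,\|\nabla\psi(u)\|/r\}}.$$

One evaluation at $x'$ yields $\varphi(u)$, $\nabla\varphi(u)$ and the multiplier estimate

$$\lambda_j^+=\frac{\nu}{z'-f_j(x')}+\lambda_j\,a_j^TW^{-1/2}\nabla\varphi(u),\qquad j\in I.\tag{2.5}$$

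A pair $(w,y)$ is called *violating* if

$$\psi(w)<\psi(y)+\nabla\psi(y)^T(w-y)+\tfrac\gamma2\|w-y\|^2.$$

Its two *probes* are $y-3re$ and $w+3re$, where $e=(w-y)/\|w-y\|$.

**Algorithm A.**

*Step (i).* Set $x=\bar x$.

*Step (ii) (one cycle).* Form $\varphi$ at the base point $x$, and set $u_{-1}=u_0=0$. For $t=0,\dots,K-1$:

- evaluate $y_t=u_t+\kappa(u_t-u_{t-1})$;
- if $(u_t,y_t)$ is violating, evaluate its probes;
- evaluate $u_{t+1}=T(y_t)$.

Then evaluate $w=T(u_K)$. If some pair $(w,y_t)$ is violating, evaluate the probes of one such pair.

Interrupt the cycle as soon as an evaluated point $u$ satisfies $\varphi(u)\le-\delta$ (*descent exit*). If this never happens, put $u=u_K$ (*final exit*). Stop with failure if a requested point has norm above $1/4$ or lies outside the domain of $\varphi$.

*Step (iii).* Let $(x',z')$ correspond to $u$. Stop with failure if $F(x')>F(\bar x)+\sqrt\mu$. After a descent exit, set $x:=x'$ and return to Step (ii). After a final exit, return $x'$ if $\lambda^+\in\Lambda$ and $(x',\lambda^+)$ satisfies (1.3). Otherwise stop with failure.

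The next lemma holds whether or not the guesses $L,M$ are correct.

**Lemma 2.2.** *Suppose that $F(\bar x)+\sqrt\mu\le F(x^0)+1$, and put $b=\nu+m\nu\ln(2m+2\Gamma/\nu)$. Algorithm A stops after at most*

$$(4K+3)\Big(1+\frac{F(\bar x)-\min F+b}{\nu\delta}\Big)\tag{2.6}$$

*evaluations besides the one at $\bar x$. Its base points and the returned point satisfy $F\le F(\bar x)+\sqrt\mu$, and consecutive ones are at most $\frac14\sqrt{\nu/L}$ apart.*

**Proof.** The last sentence follows from Step (iii) and (2.4). In particular, all base points lie in $\Omega$.

At a base point $\max_j\lambda_j\ge1/m$, so $z-F(x)\le m\nu$ and $s_j\le m\nu+\Gamma$. Hence

$$F(x)-m\nu\ln(m+\Gamma/\nu)\le\Phi(x)\le P(x,F(x)+\nu)\le F(x)+\nu.\tag{2.7}$$

Each change of base point lowers $\Phi$ by at least $\nu\delta$, and a cycle uses at most $4K+3$ evaluations. This gives (2.6). □

The main algorithm first tries a Newton-type step. It calls Algorithm A only when that step is rejected.

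**Algorithm B.**

*Step 0. Initialization.* Set $B_j=\mathrm{Id}$ for $j\in I$, and $k=i=0$.

*Step 1. Quadratic program.* Solve (2.1) at $x^k$ and put $\theta_k=\theta(x^k)$. Stop if $\theta_k=0$.

*Step 2. Matrix update.* With $l=1+(k\bmod n)$, replace column $l$ of each $B_j$ by $\big(g_j(x^k+\theta_ke_l)-g_j(x^k)\big)/\theta_k$.

*Step 3. Main and correction directions.* All functions in this step are taken at $x^k$. Put

$$J=\{j:F-f_j\le\theta_k^{1/4}\},\qquad f_J=(f_j)_{j\in J},\qquad G=(g_j)_{j\in J},\qquad A=G\big(\mathrm{Id}-\mathbf 1\mathbf 1^T/|J|\big).$$

Obtain $\tilde A$ from $A$ by setting to zero the singular values that do not exceed $\theta_k^{1/4}$. Let $Y$ be the pseudoinverse of $\tilde A$, and put

$$\Pi=\mathrm{Id}-\tilde AY,\qquad \lambda^j=e_j-Yg_j\in R^J,\qquad D_j=\sum_{l\in J}\lambda^j_lB_l\quad(j\in J).$$

Let $d^k$ be the solution of least norm of

$$\min_d\ \|(\mathrm{Id}-\Pi)d+Y^Tf_J\|^2+\sum_{j\in J}\|\Pi(g_j+D_jd)\|^2,\tag{2.8}$$

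and set

$$\tilde d^k=-Y^T\big(f_j+g_j^Td^k+\tfrac12(d^k)^TB_jd^k\big)_{j\in J},\qquad \hat x^k=x^k+d^k+\tilde d^k.\tag{2.9}$$

*Step 4. Acceptance test.* If

$$\|\hat x^k-x^k\|\le\theta_k^{1/4},\qquad F(\hat x^k)\le F(x^k),\qquad \theta(\hat x^k)\le\theta_k/4,\tag{2.10}$$

set $x^{k+1}=\hat x^k$ and go to Step 7.

*Step 5. Accelerated search.* Set $i:=i+1$ and $\varepsilon_i=4^{-i}$. Run Algorithm A with $\bar x=x^k$, $\varepsilon=\mu=\varepsilon_i$ and $M=\varepsilon_i^{-1/4}$, for $L=1,2,4,\dots,2^i$ in turn. As soon as a run returns a point, take it as $x^{k+1}$ and go to Step 7.

*Step 6. Safeguard.* Set $y=x^k$. While $\theta(y)>\varepsilon_i^2/2$, replace $y$ by $y+td(y)$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ with

$$F(y+td(y))\le F(y)-t\theta(y)/2.$$

Then set $x^{k+1}=y$.

*Step 7.* Set $k:=k+1$ and return to Step 1.

**Lemma 2.3.** *Every iteration of Algorithm B is finite, and all iterates lie in $\Omega$. The iteration that enters Step 5 for the $i$th time produces an $\varepsilon_i$-KKT point.*

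**Proof.** Only Step 5 can increase $F$, and it does so by at most $2^{-i}$. Hence all iterates lie in $\Omega$, and Lemma 2.2 applies to every run of Algorithm A.

Consider Step 6. The direction $d(y)$ is bounded on $\Omega$. By Lemma 2.1(iii) and the uniform continuity of the gradients on compact sets,

$$F(y+td(y))\le F(y)-t\theta(y)+o(t)$$

uniformly in $y\in\Omega$. While $\theta(y)>\varepsilon_i^2/2$, the step sizes and the decreases are therefore bounded away from zero. So the loop ends. The last assertion follows from Step (iii) and Lemma 2.1(ii). □

## 3. Global convergence

We begin with the qualitative result.

**Theorem 3.1.** *Under (H1) and (H2), Algorithm B either stops at a stationary point or generates a bounded sequence with $\theta_k\to0$. In the second case every accumulation point is stationary.*

**Proof.** An accepted trial point divides $\theta_k$ by at least 4. The $i$th entry into Step 5 leads to $\theta_{k+1}\le2\varepsilon_i$. So $\theta_k\to0$, whether Step 5 is entered finitely or infinitely often. Now apply Lemma 2.1(i). □

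The rate requires more smoothness.

**(H3)** The $f_j$ are $C^2$, and there are constants $L_*\ge1$ and $M_*$ such that, for all $x,y\in R^n$ and $j\in I$,

$$\|\nabla^2f_j(x)\|\le L_*,\qquad\|\nabla^2f_j(x)-\nabla^2f_j(y)\|\le M_*\|x-y\|.$$

Lemmas 3.1–3.4 concern one cycle of Algorithm A. In them we assume (H3), $L\ge L_*$ and $M\ge M_*$. Define $t_j=t_j(u)$ by

$$z'-f_j(x')=s_j(1+t_j).$$

**Lemma 3.1.**

(i) *If $\|u\|\le1/4$, then $|t_j|\le9/32$ for all $j$, the function $\varphi$ is defined at $u$, and $\|\nabla^2\varphi(u)\|\le5$.*

(ii) *For each unit vector $e$ there is an affine function $\mathcal A_e$ such that*

$$|e^T\nabla^2\varphi(u)e-\mathcal A_e(u)|\le\gamma/4\qquad\text{whenever }\|u\|\le5r.$$

**Proof.** (i) Put

$$\alpha_j(u)=a_j^Tp,\qquad R_j(u)=\frac{f_j(x+p_x)-f_j(x)-g_j(x)^Tp_x}{\nu}.$$

The $\alpha_j$ are linear, and

$$t_j=\alpha_j-\lambda_jR_j,\qquad \varphi=\frac{p_z}\nu-\sum_j\ln(1+t_j).$$

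By (2.4), $\sum_j\alpha_j(u)^2\le\|u\|^2$, and the linear map $u\mapsto p_x$ has norm at most $\sqrt{\nu/L}$. Hence $\|\nabla^2R_j\|\le1$, and $\nabla^2R_j$ is $\hat M$-Lipschitz. Also $R_j(0)=0$ and $\nabla R_j(0)=0$.

Let $\tau=\|u\|\le1/4$. Then

$$|t_j-\alpha_j|\le\tau^2/2,\qquad |t_j|\le9\tau/8\le9/32,\qquad (1+t_j)^{-1}\le1.4,\qquad(1+t_j)^{-2}\le2.$$

For a unit vector $e$ put $\omega_j=\alpha_j(e)$ and $\chi_j=\nabla R_j(u)^Te$. Then $\sum_j\omega_j^2\le1$ and $|\chi_j|\le\tau$. Differentiating twice gives

$$e^T\nabla^2\varphi(u)e=\sum_j\frac{(\omega_j-\lambda_j\chi_j)^2}{(1+t_j)^2}+\sum_j\lambda_j\frac{e^T\nabla^2R_j(u)e}{1+t_j}.\tag{3.1}$$

Since $\lambda\in\Lambda$, the absolute value of this is at most $2(5/4)^2+1.4<5$.

(ii) We use the identities

$$\frac1{(1+t)^2}-1+2t=\frac{t^2(3+2t)}{(1+t)^2},\qquad \frac1{1+t}-1+t=\frac{t^2}{1+t}.$$

For $|t|\le9/32$ we have $(3+2t)/(1+t)^2\le4.72$. It follows that

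$$\Big|\frac1{(1+t_j)^2}-(1-2\alpha_j)\Big|\le7\tau^2,\qquad \Big|\frac1{(1+t_j)^2}-1\Big|\le4\tau,\qquad \Big|\frac1{1+t_j}-(1-\alpha_j)\Big|\le3\tau^2.$$

With $Q_j=\nabla^2R_j(0)$, we also have $|\chi_j-u^TQ_je|\le\hat M\tau^2/2$ and $\|\nabla^2R_j(u)-Q_j\|\le\hat M\tau$.

Expand the square in (3.1). The four resulting sums satisfy

$$\begin{aligned}
\Big|\sum_j\frac{\omega_j^2}{(1+t_j)^2}-\sum_j\omega_j^2(1-2\alpha_j)\Big|&\le7\tau^2,\\
\Big|\sum_j\frac{2\lambda_j\omega_j\chi_j}{(1+t_j)^2}-\sum_j2\lambda_j\omega_j\,u^TQ_je\Big|&\le8\tau^2+\hat M\tau^2,\\
\sum_j\frac{\lambda_j^2\chi_j^2}{(1+t_j)^2}&\le2\tau^2,\\
\Big|\sum_j\lambda_j\frac{e^T\nabla^2R_j(u)e}{1+t_j}-\sum_j\lambda_j(1-\alpha_j)\,e^TQ_je\Big|&\le3\tau^2+1.4\hat M\tau.
\end{aligned}$$

The three comparison sums are affine in $u$. Let $\mathcal A_e$ be the first minus the second plus the third. The total error is at most $20\tau^2+2\hat M\tau$. For $\tau\le5r$ this is at most $500r^2+10\hat Mr=\gamma/4$. □

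By part (i), $\nabla\psi$ is $\ell$-Lipschitz on the ball $\|u\|\le1/4$. Part (ii) turns a violation of convexity into a decrease.

**Lemma 3.2.** *Let $\|y\|\le2r$ and $\psi(y)\le\delta$.*

(i) *If $\|w\|\le2r$ and $(w,y)$ is violating, then both probes have norm at most $5r$, and $\varphi\le-\delta$ at one of them.*

(ii) *We have $\|T(y)\|\le3r$. Moreover, either $\varphi(T(y))\le-\delta$ or $T(y)=y-\nabla\psi(y)/\ell$.*

**Proof.** (i) Put $h=\|w-y\|$, $e=(w-y)/h$, $S=3r$, and $\xi(s)=\varphi(y+se)$ for $-S\le s\le h+S$. The endpoints of this segment are the probes, and the segment lies in the ball of radius $5r$. In terms of divided differences, the violation says that $\xi[0,0,h]<-\gamma/2$.

By the Hermite–Genocchi formula, a second divided difference is one half of the integral of $\xi''$ against a probability measure. This measure lives on the convex hull of the three nodes, and its mean is their average. The triples $(0,0,h)$ and $(-S,0,h+S)$ have the same average, and $\xi''$ is within $\gamma/4$ of an affine function. Therefore

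$$\xi[-S,0,h+S]\le\xi[0,0,h]+\gamma/4<-\gamma/4.$$

Since $\xi(0)\le\psi(y)\le\delta$, we get

$$\frac{(h+S)\,\xi(-S)+S\,\xi(h+S)}{h+2S}=\xi(0)+S(h+S)\,\xi[-S,0,h+S]\le\delta-\tfrac94\delta<-\delta.$$

The left side is a convex combination of the values of $\varphi$ at the probes.

(ii) The step from $y$ to $T(y)$ has length at most $r$. If it differs from $-\nabla\psi(y)/\ell$, then $\|\nabla\psi(y)\|>\ell r$. As $\ell\ge4\gamma$,

$$\varphi(T(y))\le\psi(T(y))\le\psi(y)-r\|\nabla\psi(y)\|+\tfrac\ell2r^2\le\delta-\tfrac\ell2r^2\le-\delta.\qquad\square$$

**Lemma 3.3.** *A cycle requests only points of norm at most $5r$. If it ends with a final exit, then $\varphi(u_K)\le0$ and $\|\nabla\varphi(u_K)\|\le\eta$.*

**Proof.** We follow the cycle for as long as no descent exit has occurred, so that $\psi\ge\varphi>-\delta$ at all points evaluated so far. Put

$$v_t=u_t-u_{t-1},\qquad E_t=\psi(u_t)+\tfrac\ell2\|v_t\|^2.$$

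We show by induction that $E_t\le0$, starting from $E_0=0$.

Suppose that $E_0,\dots,E_t\le0$. Then $\gamma\|u_t\|^2+\frac\ell2\|v_t\|^2\le\delta$. So $\|u_t\|\le r$, $\|v_t\|\le r$ and $\|y_t\|\le2r$, and likewise $\|u_{t-1}\|\le r$.

Take the quadratic upper bounds around $u_t$ for $\psi(y_t)$ and $\psi(u_{t-1})$, and add them with weights $1$ and $\kappa$. The linear terms cancel, leaving

$$\psi(y_t)+\kappa\psi(u_{t-1})\le(1+\kappa)\big(\psi(u_t)+\tfrac\ell2\kappa\|v_t\|^2\big)\le0.$$

Hence $\psi(y_t)\le\delta$, and Lemma 3.2 applies at $y_t$. The points requested next therefore have norm at most $5r$. Unless a descent exit occurs, the pair $(u_t,y_t)$ is not violating and $u_{t+1}=y_t-h_t/\ell$, where $h_t=\nabla\psi(y_t)$. Then

$$\psi(u_{t+1})\le\psi(y_t)-\frac{\|h_t\|^2}{2\ell},\qquad \psi(y_t)\le\psi(u_t)+\kappa h_t^Tv_t.\tag{3.2}$$

Since $v_{t+1}=\kappa v_t-h_t/\ell$, these inequalities give $E_{t+1}\le\psi(u_t)+\frac\ell2\kappa^2\|v_t\|^2\le E_t$. This completes the induction.

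If the loop ends without a descent exit, then $\psi(u_K)\le0$ and $\|u_K\|\le r$. Apply Lemma 3.2(ii) at $u_K$. Unless $w=T(u_K)$ causes a descent exit,

$$\psi(w)\le\psi(u_K)-\frac{\|\nabla\psi(u_K)\|^2}{2\ell}\le0,\tag{3.3}$$

and hence $\|w\|\le r$. By Lemma 3.2(i), any remaining probes have norm at most $5r$, and a final exit is possible only if no pair $(w,y_t)$ is violating.

In that case the standard estimate for Nesterov's method applies with reference point $w$. Put $\zeta_t=u_{t-1}+v_t/q$. Direct substitution gives

$$q(\zeta_t-y_t)=y_t-u_t,\qquad \zeta_{t+1}=(1-q)\zeta_t+qy_t-\frac q\gamma h_t.$$

By these identities and the convexity of $\|\cdot\|^2$,

$$\begin{aligned}\tfrac\gamma2\|\zeta_{t+1}-w\|^2\le{}&(1-q)\tfrac\gamma2\|\zeta_t-w\|^2+q\tfrac\gamma2\|y_t-w\|^2\\&+(1-q)h_t^T(u_t-y_t)+qh_t^T(w-y_t)+\frac{\|h_t\|^2}{2\ell}.\end{aligned}$$

Add the first inequality in (3.2), and use that neither $(u_t,y_t)$ nor $(w,y_t)$ is violating. The result is

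$$V_{t+1}\le(1-q)V_t,\qquad\text{where }V_t=\psi(u_t)-\psi(w)+\tfrac\gamma2\|\zeta_t-w\|^2.$$

Now $V_0\le-\varphi(w)<\delta$ and $(1-q)^K\le q^2$. So (3.3) yields

$$\|\nabla\psi(u_K)\|^2\le2\ell V_K\le2\ell q^2\delta=\eta^2/8.$$

Finally, $\|\nabla\varphi(u_K)\|\le\eta/\sqrt8+2\gamma r<\eta$. □

**Lemma 3.4.** *If $\|u\|\le1/4$ and $\|\nabla\varphi(u)\|\le\eta$, then $\lambda^+\in\Lambda$ and $(x',\lambda^+)$ satisfies (1.3).*

**Proof.** Put $v=(v_x,v_z)=W^{-1/2}\nabla\varphi(u)$ and $\beta_j=a_j^Tv$. By (2.4), $|\beta_j|\le\eta\le1/2$ and $\|v_x\|\le\eta\sqrt{\nu/L}$. With Lemma 3.1(i) this gives

$$\lambda_j^+=\lambda_j\big((1+t_j)^{-1}+\beta_j\big)>0.$$

We have $\nabla P(x',z')=\nu Wv$. The two blocks of this equation read

$$\sum_j\frac{\lambda_j\,g_j(x')}{1+t_j}=Lv_x-\sum_j\lambda_j\beta_jg_j(x),\qquad 1-\sum_j\frac{\lambda_j}{1+t_j}=\sum_j\lambda_j\beta_j.$$

The second shows that $\lambda^+\in\Lambda$. The first gives

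$$\Big\|\sum_j\lambda_j^+g_j(x')\Big\|=\Big\|Lv_x+\sum_j\lambda_j\beta_j\big(g_j(x')-g_j(x)\big)\Big\|\le\tfrac54\eta\sqrt{L\nu}\le\varepsilon.$$

Since $F(x')<z'$,

$$\operatorname{gap}(x',\lambda^+)\le\sum_j\lambda_j^+s_j(1+t_j)=\nu\sum_j\big(1+\beta_j(1+t_j)\big)\le2m\nu=\mu.\qquad\square$$

We can now bound the cost of Algorithm A. In the rest of this section, $C$ denotes absolute constants.

**Theorem 3.2.** *Let (H1)–(H3) hold, let $F(\bar x)+\sqrt\mu\le F(x^0)+1$, and let $b$ be as in Lemma 2.2. Suppose that*

$$b\le\sqrt\mu,\qquad 2m\varepsilon^2\le L\mu,\qquad M\varepsilon\le L^2.\tag{3.4}$$

*Then Algorithm A stops within*

$$C\Delta\left(\frac{m^{1/6}L^{5/6}}{\mu^{1/6}\,\varepsilon^{5/3}}+\frac{L^{1/2}M^{1/4}}{\varepsilon^{7/4}}\right)\ln\frac{2L\mu}{m\varepsilon^2}\tag{3.5}$$

*evaluations. If in addition $L\ge L_*$ and $M\ge M_*$, it returns an $(\varepsilon,\mu)$-KKT point.*

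**Proof.** By (3.4),

$$\eta^2=\frac{m\varepsilon^2}{2L\mu}\le\frac14,\qquad \hat M\eta=\frac{M\varepsilon}{2L^2}\le\frac12.$$

From (2.3) we have $r\le C\eta^{1/3}$, $\hat Mr\le C(\hat M\eta)^{1/2}$ and $\gamma^3\ge2000(\gamma r)^2\ge\eta^2$. Thus

$$\eta^{2/3}\le\gamma\le C\big(\eta^{2/3}+(\hat M\eta)^{1/2}\big)\le C,$$

and consequently $K\le C\gamma^{-1/2}\ln(1/\eta)$. Moreover,

$$\nu\delta=\frac{\varepsilon^2}{64L\gamma},\qquad \nu\delta\le1\le\Delta,\qquad F(\bar x)-\min F+b\le\Delta.$$

So (2.6) is at most $CL\Delta\varepsilon^{-2}\gamma^{1/2}\ln(1/\eta)$. Inserting the upper bound for $\gamma$ gives (3.5).

Now let $L\ge L_*$ and $M\ge M_*$. By Lemmas 3.1, 3.3 and 3.4, only the test on $F(x')$ could cause a failure. At either kind of exit $\varphi(u)\le0$, so $P(x',z')\le\Phi(x)\le\Phi(\bar x)$. Also $z'-f_j(x')\le2s_j\le2(m\nu+\Gamma)$. By (2.7),

$$F(x')<z'\le\Phi(\bar x)+m\nu\ln(2m+2\Gamma/\nu)\le F(\bar x)+b\le F(\bar x)+\sqrt\mu.$$

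So this test is passed as well. □

For $\mu=\sqrt\varepsilon$, conditions (3.4) hold when $\varepsilon$ is small, and (3.5) becomes $O(\varepsilon^{-7/4}\ln(1/\varepsilon))$. This is the exponent of the smooth case [14,15]. The choice $\mu=\varepsilon$ leads to our main result.

**Theorem 3.3.** *Let (H1)–(H3) hold. There are an absolute constant $C$ and a number $\bar\varepsilon>0$, depending only on $m,L_*,M_*,\Delta$ and $\Gamma$, with the following property. For every $\varepsilon\in(0,\bar\varepsilon]$, Algorithm B produces an iterate that is an $\varepsilon$-KKT point within*

$$C\,m^{1/6}L_*^{5/6}\,\Delta\;\varepsilon^{-11/6}\ln(1/\varepsilon)\tag{3.6}$$

*evaluations.*

**Proof.** Let $\varepsilon<1$, and let $i(\varepsilon)$ be the least $i$ with $\varepsilon_i\le\varepsilon$. Then $\varepsilon_{i(\varepsilon)}>\varepsilon/4$. By Lemma 2.3, Step 5 is entered at most $i(\varepsilon)$ times before an $\varepsilon$-KKT iterate appears.

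Choose $i_0$, depending only on $m,L_*,M_*$ and $\Gamma$, such that the following hold for all $i\ge i_0$:

$$2^i\ge L_*,\qquad\varepsilon_i^{-1/4}\ge M_*,\qquad 2m\varepsilon_i\le1,\qquad b\le\sqrt\mu\ \text{ for }\mu=\varepsilon_i.$$

We count the evaluations in three groups.

*Step 5 with $i\ge i_0$.* Every run satisfies (3.4). The first value $L\ge L_*$ is less than $2L_*$, and the run with this value succeeds if no earlier one has. So Step 6 is not reached.

With $M=\varepsilon_i^{-1/4}$, the second term in (3.5) is $L^{1/2}\varepsilon_i^{-29/16}$. It is smaller than the first term, because $L\ge1$ and $29/16<11/6$. Since $L\le\varepsilon_i^{-1/2}$, the logarithm in (3.5) is at most $C\ln(1/\varepsilon_i)$. Summing the geometric series over $L$, and then over $i\le i(\varepsilon)$, gives a bound of the form (3.6).

*Steps 5 and 6 with $i<i_0$.* Lemma 2.2 bounds the cost of Step 5 in terms of $m,\Delta,\Gamma$ and $i_0$. For Step 6, Lemma 2.1(iii) and (H3) give

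$$F(y+td(y))\le F(y)-t\theta(y)\qquad(0\le t\le1/L_*).\tag{3.7}$$

So each line search uses at most $2+\log_2L_*$ evaluations and lowers $F$ by at least $\varepsilon_i^2/(8L_*)$. The total for this group is thus bounded in terms of $m,L_*,M_*,\Delta$ and $\Gamma$.

*Steps 1–4.* These use two new evaluations per iteration. By (3.7), $\theta\le L_*\Delta$ on $\Omega$. By Lemma 2.1(ii), at most $1+\log_4(2L_*\Delta/\varepsilon^2)$ consecutive trial points are accepted before an $\varepsilon$-KKT iterate appears. This group therefore costs at most $C\,i(\varepsilon)\ln(2L_*\Delta/\varepsilon^2)$.

For small enough $\bar\varepsilon$, the last two groups are absorbed into (3.6). □

## 4. Rate of convergence

This section does not use (H3). It is replaced by a local assumption.

**(H4)** Algorithm B generates an infinite sequence with an accumulation point $x^*$. The $f_j$ are $C^2$ near $x^*$, and there are $c,\rho_0>0$ such that

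$$F(x)\ge F(x^*)+c\|x-x^*\|^2\qquad\text{whenever }\|x-x^*\|\le\rho_0.\tag{4.1}$$

The second order sufficiency and strict complementarity conditions of [1] together imply (4.1); see [21, Chapter 3]. The converse is false. For example, $F(x)=\max\{\pm(x_1^2-x_2^2),\pm2x_1x_2\}$ satisfies (4.1) at the origin, although all four gradients vanish there and every Hessian of the Lagrangian has trace zero.

Write $F^*=F(x^*)$, $g_j^*=g_j(x^*)$ and $H_j=\nabla^2f_j(x^*)$. The first lemma is an error bound of the kind established by Anitescu [22]. We include a short proof.

**Lemma 4.1.** *Under (H4) there is $c'>0$ such that $\theta(x)\ge c'\|x-x^*\|^2$ near $x^*$. In particular, $x^*$ is an isolated stationary point.*

**Proof.** Suppose not. By Lemma 2.1(i), there are points $x_l\to x^*$ with $\rho_l=\|x_l-x^*\|>0$ and $d(x_l)=o(\rho_l)$. Let $\lambda^{(l)}$ be multipliers of (2.1) at $x_l$. Passing to a subsequence, we may assume that they have a common support $S$ and converge to some $\bar\lambda$.

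Put $y_l=x_l+d(x_l)$ and $w_l=y_l-x^*$, so that $\|w_l\|/\rho_l\to1$. The constraints indexed by $S$ are active in (2.1). Hence

$$f_j(y_l)=F(y_l)+o(\rho_l^2)\quad(j\in S),\qquad \nabla_x\mathcal L(y_l,\lambda^{(l)})=o(\rho_l).$$

In the limit, $S\subseteq I(x^*)$ and $\nabla_x\mathcal L(x^*,\bar\lambda)=0$.

Let $\bar H=\sum_j\bar\lambda_jH_j$. Expanding $\mathcal L(\cdot,\bar\lambda)$ at $x^*$ gives

$$F(y_l)-F^*=\tfrac12w_l^T\bar Hw_l+o(\rho_l^2).$$

Expanding $\mathcal L(\cdot,\lambda^{(l)})$ at $y_l$ gives

$$F(y_l)-F^*=-\tfrac12w_l^T\bar Hw_l+o(\rho_l^2).$$

Adding the two, we get $F(y_l)-F^*=o(\rho_l^2)$, which contradicts (4.1). □

**Theorem 4.1.** *Under (H1), (H2) and (H4), $x^k\to x^*$ and $B_j\to H_j$ for every $j\in I$.*

**Proof.** We first show that $x^{k+1}\to x^*$ along any subsequence on which $x^k\to x^*$. Choose $\rho_1\in(0,\rho_0/2]$ so that the closed ball $U$ of radius $\rho_1$ about $x^*$ contains no other stationary point, and so that $\|d(y)\|\le\rho_0/2$ on $U$.

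The point $x^{k+1}$ is reached from $x^k$ through a finite chain of points. This chain consists of the accepted trial point, or of the base points and output of the successful run of Algorithm A, or of the points of Step 6. The counter $i$ grows at each entry into Step 5. So (2.10) and Lemma 2.2 show, for large $k$, that:

- all points of the chain satisfy $F\le F(x^k)+o(1)$;
- any step of the chain that starts in $U$ has length at most $\rho_0/2$.

Induction along the chain, using (4.1), now shows that every point $y$ of the chain lies in $U$ and satisfies

$$c\|y-x^*\|^2\le F(x^k)-F^*+o(1),$$

for large $k$ in the subsequence. This proves the claim.

By Theorem 3.1, $x^*$ is the only accumulation point in $U$. If infinitely many $k$ had $x^k\in U$ and $x^{k+1}\notin U$, these $x^k$ would tend to $x^*$, contradicting the claim. So the sequence eventually stays in $U$ and converges to $x^*$.

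Each column of $B_j$ is recomputed every $n$ iterations, with a difference step $\theta_k\to0$. Hence $B_j\to H_j$. □

Let $G_*$ and $A_*$ be the matrices of Step 3 formed at $x^*$ with $J=I(x^*)$. Define $Y_*,\Pi_*,\lambda^{j*}$ and $D_j^*$ by the same formulas, using the untruncated matrix $A_*$ and the Hessians $H_l$.

The origin is a convex combination of the active gradients $g_j^*$. So these gradients span the same space as their differences, which is the range of $A_*$. The range of $Y_*$ is orthogonal to $\mathbf 1$, so $G_*Y_*=A_*Y_*$. Therefore

$$\Pi_*G_*=0,\qquad G_*\lambda^{j*}=0.\tag{4.2}$$

**Lemma 4.2.** *Under (H4), the linear map $d\mapsto\big((\mathrm{Id}-\Pi_*)d,\ (\Pi_*D_j^*d)_{j\in I(x^*)}\big)$ is injective.*

**Proof.** Let $d$ lie in the kernel. Then $d=\Pi_*d$, so $(g_j^*)^Td=0$ and $d^TD_j^*d=0$ for all $j\in I(x^*)$. Put $v=-\frac12Y_*^T(d^TH_ld)_{l\in I(x^*)}$. For each active $j$,

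$$f_j(x^*+td+t^2v)-F^*=t^2\big((g_j^*)^Tv+\tfrac12d^TH_jd\big)+o(t^2)=\tfrac{t^2}2d^TD_j^*d+o(t^2)=o(t^2).$$

For small $t$ the inactive functions do not affect $F$. So (4.1) forces $d=0$. □

**Lemma 4.3.** *Let (H1), (H2) and (H4) hold, and put $\rho=\|x^k-x^*\|$. As $k\to\infty$,*

$$\|\hat x^k-x^*\|=o(\rho),\qquad F(\hat x^k)-F^*=o(\rho^2),\qquad\theta(\hat x^k)=o(\rho^2).$$

**Proof.** By Lemma 4.1 and Theorem 3.1, $\rho=o(\theta_k^{1/4})$ and $\theta_k^{1/4}\to0$. Hence, for large $k$, we have $J=I(x^*)$ and $A=A_*+O(\rho)$, and the truncation keeps exactly $\operatorname{rank}A_*$ singular values. The discarded ones are $O(\rho)$.

Pseudoinversion is locally Lipschitz on matrices of fixed rank. Together with (4.2) and Theorem 4.1, this gives

$$Y=Y_*+O(\rho),\quad \Pi=\Pi_*+O(\rho),\quad \Pi G_*=O(\rho),\quad \lambda^j\to\lambda^{j*},\quad D_j\to D_j^*.\tag{4.3}$$

The range of $Y$ is spanned by the retained right singular vectors of $A$, and these are orthogonal to $\mathbf 1$. Hence

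$$Y^T\mathbf 1=0,\qquad GY=\mathrm{Id}-\Pi,\qquad G\lambda^j=\Pi g_j.\tag{4.4}$$

Put $a=x^k-x^*$. We estimate the residual of (2.8) at $d=-a$. Since $f_J=F^*\mathbf 1+G^Ta+O(\rho^2)$, the first block is $O(\rho^2)$ by (4.4). For the other blocks, (4.2)–(4.4) give

$$\Pi(g_j-D_ja)=\Pi\sum_{l\in J}\lambda_l^j(g_l-B_la)=\Pi G_*(\lambda^j-\lambda^{j*})+o(\rho)=o(\rho).$$

The residual at $d^k$ is no larger than this one, and the coefficient matrix of (2.8) tends to the injective map of Lemma 4.2. Therefore

$$w:=x^k+d^k-x^*=o(\rho).$$

We turn to the correction. Expanding $f_j(x^k+d^k)$ at $x^k$ and at $x^*$ gives, for $j\in J$,

$$f_j+g_j^Td^k+\tfrac12(d^k)^TB_jd^k=F^*+(g_j^*)^Tw+o(\rho^2)=F^*+g_j^Tw+o(\rho^2).$$

By (2.9) and (4.4), $\tilde d^k=-(\mathrm{Id}-\Pi)w+o(\rho^2)$. Thus

$$\hat x^k-x^*=\Pi w+o(\rho^2)=o(\rho),\qquad G_*^T(\hat x^k-x^*)=(\Pi G_*)^Tw+o(\rho^2)=o(\rho^2).$$

It follows that $f_j(\hat x^k)=F^*+o(\rho^2)$ for every active $j$, which proves the second estimate.

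For the third, insert a KKT multiplier of $x^*$ into (2.2) at $\hat x^k$. Both terms are then $o(\rho^2)$. □

**Theorem 4.2.** *Let (H1), (H2) and (H4) hold. For all large $k$, the trial point is accepted, Steps 5 and 6 are skipped, and the iteration uses two evaluations. Moreover,*

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

**Proof.** With $\rho=\|x^k-x^*\|$, we have $F(x^k)-F^*\ge c\rho^2$ and $\theta_k\ge c'\rho^2$. Lemma 4.3 shows that $\|\hat x^k-x^k\|=O(\rho)$, and that all three tests in (2.10) hold for large $k$. Then $x^{k+1}=\hat x^k$, and the rate is the first estimate of that lemma. The only new evaluations are at $x^k+\theta_ke_l$ and at $\hat x^k$. □

## 5. Concluding remarks

Algorithm B has the global and one-step superlinear convergence properties obtained in [1], with quadratic growth as the only regularity condition at the limit. When the gradients and Hessians are Lipschitz, it also lowers the dimension-free exponent for finding $\varepsilon$-KKT points from $2$ to $11/6$, up to a logarithm.

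The complexity results have the following limits.

- They count evaluations in exact arithmetic. The linear algebra per iteration still depends on $n$ and $m$. The constants were not optimized, and no numerical experiments are reported.
- The bound (3.6) improves on $L_*\Delta\varepsilon^{-2}$ when $m$ is small compared with $L_*/\varepsilon$, up to logarithms. When $n$ is small, methods based on difference Hessians can have better bounds.
- The gain concerns the residual (1.3). For the stricter requirement $\theta(x)\le\varepsilon^2$, which corresponds to $\mu$ of order $\varepsilon^2$, our analysis gives no improvement on $\varepsilon^{-2}$.

We do not know whether the exponent $11/6$ is optimal, or whether the factor $m^{1/6}$ can be replaced by a power of $\ln m$.
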